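\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A trade-off between redundancy and page reads for decompression in small memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

A file is often compressed once, on a large machine, and then decompressed many times on small ones.  A small machine may have no room for the statistical model behind the file, but nothing obliges it to read the file in order.  We can store the model in the file and let the decoder look up each context, at the price of a random access per character; or we can store a larger table that yields several characters per access, at the price of a longer file.  This note finds the best trade-off between those prices, over all file formats and for a wide range of parameters, when the decoder is deterministic, the file is read-only and the output is write-only.  For example, suppose the text has length $n$ and a constant-size alphabet, pages hold $\log^2 n$ bits, the decoder has $n^c$ bits of memory, the model has $n^\kappa$ contexts and the file may exceed the entropy by $n^{\kappa + \gamma}$ bits, where \(0 < c < \kappa < \kappa + \gamma < 1\).  Then, for any constant rate $h$ the alphabet allows, texts with at most $h$ bits of entropy per character can be decoded with \((1 + o (1))\,h n / (\gamma \log n)\) page reads, and no format achieves a smaller leading constant.

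Throughout, $s$ is a string of length $n$ over the alphabet \(\{0, \ldots, \sigma - 1\}\), where \(\sigma \geq 2\) is a constant, and $\log$ means $\log_2$.  The $k$th-order empirical entropy \(H_k (s)\) (see~\cite{Man01}) is given by
\begin{equation} \label{eq:entropy}
n H_k (s) = \min_P \sum_{i > k} \log \frac{1}{P (s [i] \mid s [i - k .. i - 1])}\,,
\end{equation}
where $P$ ranges over all tables of conditional probabilities.  Gagie~\cite{Gag07a} proved the following trade-off for one-pass encoders, and then extended it to decoders and to multiple passes~\cite{Gag07b}:
\begin{theorem} \label{thm:gagie}
Fix constants \(1 - \epsilon > c > \epsilon > 0\).  There are a one-pass encoder and a one-pass decoder, each with \(O (n^c)\) bits of memory, whose files have \(n H_k (s) + O (\sigma^k n^{1 - c + \epsilon})\) bits for every $k$.  When \(k = \lceil (c + \epsilon / 2) \log_\sigma n \rceil\), neither an encoder nor a decoder with that much memory and polylogarithmically many passes can always manage with files of \(O (n H_k (s) + \sigma^k n^{1 - c - \epsilon})\) bits.
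\end{theorem}
The lower bound concerns models too large for the memory; if the model fits, then the decoder can simply load it from the front of the file.  The hard strings are powers of a de Bruijn cycle, and these are easy for a decoder that can seek, since it can read one stored period over and over.  The argument therefore leaves open how far random access can improve Theorem~\ref{thm:gagie}.  As far as we know, so does later work.  Storage schemes such as Ferragina and Venturini's~\cite{FV07} support fast extraction, but their redundancy bounds are \(o (n)\) only for \(k = o (\log n)\).  Belazzougui et al.~\cite{BKKP16} determined the I/O complexity of decoding one particular format, LZ77, and the trade-offs of Sinha and Weinstein~\cite{SW18} and of Duyster and Kociumaka~\cite{DK26} concern local access to the Burrows-Wheeler Transform and to grammar-compressed strings.

Our model is as follows.  For given $n$ and $k$, a \emph{scheme with redundancy $R$} maps each $s$, by any means at all, to a file of at most \(n H_k (s) + R\) bits.  The file is divided into pages of $B$ bits, the last one padded with 0s.  A \emph{decoder with $m$ bits of memory} has $2^m$ configurations.  In each step, as its configuration dictates, it halts, appends a character to its output, or reads a page of the file; its next configuration is an arbitrary function of the current one and of the page read, if any.  It must output $s$, and we charge it only for reads.  In the lower bound we even let its initial configuration depend on $s$.  It has no writable external storage; that would change the problem, since with two read/write streams one can invert the Burrows-Wheeler Transform in polylogarithmically many passes~\cite{Gag12}.

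We need two probabilistic tools.  The first is a standard consequence of Jensen's inequality: if $\mu$ and $\mu'$ are distributions on a finite set and \(\phi \geq 0\) is positive on the support of $\mu$, then
\begin{equation} \label{eq:change}
\E_\mu \log \phi \leq \mathrm{KL} (\mu \,\|\, \mu') + \log \E_{\mu'} \phi\,,
\end{equation}
where $\mathrm{KL}$ denotes relative entropy.  The second is the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW17}, which we prove in the form we use:
\begin{lemma} \label{lem:pieces}
On a finite probability space, let $\theta$ be a uniformly random function from a finite set of keys to a set of $q$ values.  Any event can be partitioned into pieces, each with an associated set $F$ of keys, so that
\begin{enumerate}
\item[(a)] conditioned on a piece, $\theta$ takes any prescribed values on any $Z$ keys outside $F$ with probability at most $q^{- Z / 2}$;
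\item[(b)] for every $f$, the pieces with \(|F| > f\) have total probability at most $q^{- f / 2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ignore outcomes of probability 0, and let $\Gamma$ be the part of the event not yet assigned to a piece.  Choose a maximal set $F$, possibly empty, on which $\theta$ takes some particular values with probability at least $q^{- |F| / 2}$ given $\Gamma$.  The outcomes in $\Gamma$ with those values form the next piece.  Maximality gives (a).  Since \(\Pr [\Gamma]\,q^{- |F| / 2} \leq q^{- |F|}\), the first time \(|F| > f\) we have \(\Pr [\Gamma] \leq q^{- f / 2}\), which gives (b). \qed
\end{proof}

We can now state the trade-off.
\begin{theorem} \label{thm:main}
Fix constants \(0 < h \leq \log \sigma\) and \(\epsilon > 0\).  Let $k$, $m$, $B$ and $R$ be positive integers, depending on $n$, with
\[B \geq \log n \quad \mbox{and} \quad n^\epsilon m B \leq \sigma^k \leq R \leq \frac{n}{B \log n}\,,\]
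and let \(\rho = R / \sigma^k\).  If \(\rho \geq \log^6 n\) then, for all large $n$, there is a scheme with redundancy $R$ whose decoder uses \(O (B)\) bits of memory and always makes \(O (n / \log (\rho B))\) reads.  Conversely, whatever $\rho$ is, in every scheme with redundancy $R$ a decoder with $m$ bits of memory makes \(\Omega (n / \log (\rho B))\) reads for some $s$ with \(H_k (s) \leq h\).

If, in addition, \(B = \omega (\log n)\) and \(\log B = o (\log \rho)\), then for the strings with \(H_k (s) \leq h\) both bounds can be replaced by
\[(1 \pm o (1))\,\frac{h n}{\log \rho}\,.\]
\end{theorem}

Thus, within this range, the redundancy must grow exponentially with the number of characters decoded per read, and neither memory nor large pages help much.  For instance, take words of \(B = \lceil \log n \rceil\) bits, \(m = n^c\) and \(n^{c + \epsilon} \leq \sigma^k \leq n^{1 - \epsilon}\).  Then every format meeting Gupta, Grossi and Vitter's bound~\cite{GGV08} of \(n H_k (s) + O (\sigma^k \log n)\) bits needs \(\Omega (n / \log \log n)\) word reads in the worst case, although its files occupy only \(O (n / \log n)\) words.  The theorem also applies to data structures.  Suppose a representation with redundancy $R$ lets us extract any $\ell$ consecutive characters with \(t \leq \ell\) reads and unlimited working memory.  Extracting the pieces of $s$ in turn gives a decoder with \(m = O (\ell B)\), so \(t = \Omega (\ell / \log (\rho B))\) whenever the hypotheses hold for that $m$.  We do not settle what happens when \(R > n / (B \log n)\), when \(m B\) approaches or exceeds $\sigma^k$, or when the decoder can read its own output.

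The upper bound combines known ideas: Tunstall parsing for Markov sources~\cite{SG97}; Duda's asymmetric numeral systems~\cite{Dud13} together with Walker's alias method~\cite{Wal77}, as suggested by Giesen~\cite{Gie14}; and storing consecutive contexts together, as the PAQ compressors do~\cite{Mah}.  The lower bound is our main contribution.  It cuts the output into blocks as Borodin and Cook~\cite{BC82} did, runs a succinct representation on random bits as Viola~\cite{Vio12} did, reveals the pages read by a sample of queries as P\v{a}tra\c{s}cu and Viola~\cite{PV10} did, and charges for a set of addresses rather than a sequence as P\v{a}tra\c{s}cu and Thorup~\cite{PT06} did.

\begin{proof}
We begin with the upper bound.  Let $P$ attain the minimum in~(\ref{eq:entropy}), and let \(\tau \geq 2\) and \(\ell \geq 1\) be integers at most $n$.  For each context $w$ of length $k$, the \emph{phrases} of $w$ are the strings $y$ such that \(P (y \mid w) \leq 1 / \tau\) or \(|y| = \ell\), and no proper prefix of $y$ has that property.  They form a complete prefix code.  There are at most \(U = \sigma \ell \tau\) of them, because fewer than $\tau$ strings of each length have probability above \(1 / \tau\).  We parse \(s [k + 1 .. n]\) from left to right, each time taking a phrase of the current context, until only a tail shorter than $\ell$ is left.  The product of the phrases' probabilities is at least $2^{- n H_k (s)}$, so their number is at most
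\begin{equation} \label{eq:phrases}
n H_k (s) / \log \tau + n / \ell\,.
\end{equation}

For each $w$ we take $U$ buckets of $n$ slots, \(V = n U\) slots in all, and share them out so that each phrase $y$ gets \(f (y) \geq (n - 1)\,U P (y \mid w)\) slots; there are enough to round these numbers up.  We can arrange that each bucket consists of at most two runs of slots, each belonging to one phrase.  To do so, add dummy phrases with no slots until there are $U$, put all the slots of a phrase with fewest into a bucket, top the bucket up from another phrase with most, discard the first phrase and repeat.  A bucket's \emph{descriptor} gives, for each run, its length, its phrase $y$, \(f (y)\) and the number of slots of $y$ that precede it.  This takes \(O (\ell + \log n)\) bits.  The file consists of all the descriptors, the first $k$ characters, the tail, an initial state and a stream of bits.

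The decoder keeps the current context, the current page of the stream and an integer state \(z \in [n V, 2 n V)\).  To decode a phrase it writes \(z = a V + b\) with \(0 \leq b < V\), and fetches the descriptor for slot $b$.  If that slot belongs to $y$ and $i$ slots of $y$ precede it, then the decoder outputs $y$, sets $z$ to \(a f (y) + i\), and appends bits of the stream to $z$ until \(z \geq n V\).  The encoder works backwards from an arbitrary final state.  Given $y$ and the state $z'$ that should follow it, the encoder removes low bits from $z'$ until the result lies in \([n f (y), 2 n f (y))\), which determines $a$, $i$ and so $z$.  If it removes $j$ bits, then \(z' \geq 2^j a f (y)\) and \(z < (1 + 1 / n)\,a V\), so
\[j \leq \log \frac{z'}{z} + \log \frac{1}{P (y \mid w)} + \log \frac{n + 1}{n - 1}\,.\]
The first terms telescope, so the stream has at most \(n H_k (s) + O (1)\) bits and the redundancy is \(O (\sigma^k \tau \ell\,(\ell + \log n))\).

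Take \(\ell = \lceil \min (\log^2 n, \sqrt{B \log n}) \rceil\) and \(\tau = \lfloor \rho / \log^5 n \rfloor\).  Then the redundancy is \(o (R)\), the memory is \(O (B)\) bits, and the decoder makes \(O (1)\) reads per phrase and \(O (n / B)\) others.  By~(\ref{eq:phrases}) that is \(O (n / \log \rho)\) in total.  Under the additional hypotheses, \(\ell = \omega (\log n)\) and \(\log \tau = (1 - o (1)) \log \rho\).  Moreover, descriptors then take \(o (B)\) bits so, by at most doubling their space, we can keep each within a page.  The number of reads is then at most \((1 + o (1))\,n H_k (s) / \log \rho + o (n / \log n)\), as claimed.

It remains to achieve \(O (n / \log B)\) reads when \(B > \rho \geq \log^6 n\).  Take \(\ell = 1\), \(\tau = 2\) and \(d = \lfloor (\log_\sigma B) / 2 \rfloor \leq k\).  The contexts of $d$ consecutive characters all contain the last \(k - d + 1\) characters of the first of those contexts.  For each string of length \(k - d + 1\), we store together copies of the descriptors of the at most \(d \sigma^{d - 1}\) contexts containing it, which take \(o (B)\) bits.  The redundancy is \(O (\sigma^k \log^2 n) = o (R)\), and \(O (1)\) reads serve for $d$ characters.

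\medskip
We turn to the lower bound.  Fix a scheme with redundancy $R$ whose decoder has $m$ bits of memory and makes at most $T$ reads whenever \(H_k (s) \leq h\).  We will generate $s$ in blocks from a random table, and argue in three steps.  First, on a typical block the decoder behaves much as though all but about $R$ pages of the file were random.  Second, to output that block it must learn from those exceptional pages nearly every table entry in a list determined by the block.  Third, its choice of those pages must then reveal much of the block's entropy, and each read reveals only about \(\log \rho\) bits.

The hypotheses imply \(k = \Theta (\log n)\).  Let \(r = \lceil \log_\sigma (2 k) \rceil\) and call the strings of $r$ characters other than $0^r$ \emph{digits}.  There are \(q = \sigma^r - 1\) digits, and \(k \leq q = O (k)\).  Fix a constant \(0 < \delta \leq 1 / 4\) and an integer \(v \geq 1 / \delta\), to be chosen at the end, such that \(\alpha = v \log q\) satisfies
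\begin{equation} \label{eq:alpha}
\log B + \log \log n \leq \alpha \leq \log B + (\epsilon / 2) \log n\,.
\end{equation}
Let $v'$ be the least positive integer with \(v / (v + v') \leq (1 - \delta)\,h / \log \sigma\).  Since \(v \geq 1 / \delta\), minimality gives \(v / (v + v') \geq (1 - 2 \delta)\,h / \log \sigma\).  Let \(g = \lfloor (k - 6 r - 4) / r \rfloor\), so that
\[\sigma^k \geq q^g \geq \sigma^{r g} (1 - g \sigma^{- r}) \geq \sigma^{r g} / 2 = \Omega (\sigma^k / k^7)\,.\]
By~(\ref{eq:alpha}) we have \(q^{g - v} = \Omega (m n^{\epsilon / 2} / k^7)\) and, in particular, \(v < g\).

A \emph{record} consists of $k$ frames.  Each frame starts with a header, which is \(1\,0^{2 r} 1\) followed by a digit giving the frame's number within the record, and continues with $g$ \emph{data digits}.  The first $g$ data digits of a record are \emph{free}.  The others are cut into as many \emph{cells} as will fit, each consisting of $v$ free digits followed by $v'$ \emph{forced} digits; any digits left over are free.  Since \(v + v' = O (g)\) and \(r = o (k)\), the cells contain a \(1 - o (1)\) fraction of a record's characters.  The \emph{key} of a forced digit is its position in the record together with the $g$ data digits before it.  Let $\theta$ be a uniformly random function from keys to digits.  Given $\theta$, we generate a record from left to right, choosing each free digit uniformly and independently and setting each forced digit to the value of $\theta$ on its key.

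For fixed $\theta$, a sequence of independent records is a $k$th-order Markov source.  Indeed, $0^{2 r}$ occurs only at its place in a header and any $k$ consecutive characters contain a whole header, so they determine their position within the record.  When the next character belongs to a data digit, they also contain the earlier part of that digit and, if it is forced, its key.  The next character's distribution depends on nothing else.

A \emph{block} consists of \(N = \lfloor q^{g - v} / k^3 \rfloor\) records, independent given $\theta$.  Let $L$ be the number of cells in a block, and let $2^S$ be the number of ways to choose a block's free digits.  A record has at most $k^2$ characters, so $L$, $S$ and the length of a block are all \(o (\sigma^k)\), while
\begin{equation} \label{eq:L}
L \geq N = \Omega \bigl( \sigma^k / (2^\alpha k^{10}) \bigr) = \omega (m)\,.
\end{equation}
Let $s$ consist of as many blocks \(x_1, \ldots, x_J\) as will fit, independent given $\theta$, followed by a prefix of one more block whose free digits all equal some fixed digit.  By~(\ref{eq:entropy}) and the bounds on \(v / (v + v')\), for large $n$ we always have
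\begin{equation} \label{eq:rates}
n H_k (s) \leq (J + 1)\,S \leq h n \quad \mbox{and} \quad J L \alpha \geq (1 - 2 \delta - o (1))\,h n\,.
\end{equation}

Call the first forced digit of a cell a \emph{lookup}.  Its key ends with the cell's $v$ free digits, and we call the rest of the key, including the position, its \emph{stem}.  The stem is determined before the cell begins.  A lookup is a \emph{repeat} if an earlier lookup in its block has the same stem.  We claim that, with $\theta$ random, the expected number of repeats in a block is at most \(L / k\).  Consider two records and reveal $\theta$ only as it is needed.  Keys within a record are distinct, so we can couple the second record's data digits with a uniformly random string of digits, independent of the first record, so that they agree until the second record first needs a key used by the first.  If the records share a stem then, either there or at an earlier shared key, the uniform string agrees with the first record in \(g - v\) consecutive positions.  That has probability at most \(k g\,q^{v - g}\).  Hence a record shares a stem with an earlier one in its block with probability at most \(N k g\,q^{v - g} \leq 1 / k\), which proves the claim.

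\medskip
For the first step, pad the files of all these strings with 0s to a common length $M$, a multiple of $B$ with \(M \leq (J + 1)\,S + R + B\), and let $C$ be the padded file of $s$.  Together with the initial configuration, $C$ determines $s$.  Writing $H$ for Shannon entropy, we therefore have
\begin{equation} \label{eq:file}
H (C \mid \theta) \geq J S - m \geq M - 2 R\,.
\end{equation}
By a \emph{run} we mean starting the decoder in some configuration, on some file of $M$ bits, and letting it work until it has output as many characters as a block contains.  We stop it early if it halts, asks for a page that does not exist, or attempts an \((L + 1)\)st read.  The run's \emph{trace} is the starting configuration followed by the contents of the distinct pages read, in order.  A trace determines the addresses read and the output, and there are at most $2^{m + B L}$ traces.  The trace of block $j$ is that of the run on $C$ from the configuration in which the decoder has just output \(x_1 \cdots x_{j - 1}\) (the initial one if \(j = 1\)).  Let $t_j$ be the number of reads the decoder makes from then until it has output $x_j$.  Then \(\sum_j t_j \leq T\), and the run outputs $x_j$ if \(t_j \leq L\) and a proper prefix of $x_j$ otherwise.

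Let \(p = \lceil R / L \rceil \leq 2 R / L\).  Since \(R B \leq n / \log n\) and, by~(\ref{eq:rates}), \(J L = \Omega (n / \log n)\), we have \(p B = O (J)\) and so \(p = o (J)\).  Choose distinct indices \(j_1, \ldots, j_p\) uniformly at random and independently of everything else, let $W_i$ be the trace of block $j_i$, and let
\[D_i = (j_1, \ldots, j_i, W_1, \ldots, W_{i - 1})\,.\]
Call the pages read in \(W_1, \ldots, W_{i - 1}\) \emph{known}, and let $\nu_i$ be the number of other pages read in $W_i$.  Given $D_i$, a \emph{fake run} starts from a uniformly random configuration, gets the known pages from $D_i$, and gets all other pages from a uniformly random \emph{filler} file; the configuration and filler are independent of each other and of \((\theta, D_i)\).  A fake run produces the real trace $W_i$ with probability $2^{- m - B \nu_i}$.  Thus the relative entropy of \((\theta, D_i, W_i)\) with respect to the same triple with a fake trace is
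\[\Delta_i = m + B\,\E \nu_i - H (W_i \mid \theta, D_i)\,.\]
All $p$ traces together leave only \(M - B \sum_i \nu_i\) bits of $C$ unread so, by the chain rule and~(\ref{eq:file}),
\begin{align*}
\sum_i H (W_i \mid \theta, D_i)
& \geq H (W_1, \ldots, W_p \mid \theta, j_1, \ldots, j_p)\\
& \geq (M - 2 R) - \Bigl( M - B \sum_i \E \nu_i \Bigr)\,.
\end{align*}
Therefore \(\sum_i \Delta_i \leq p m + 2 R\), and we can fix an $i$ with \(\Delta_i \leq m + 2 L\).  From now on write $D$, $W$, $\Delta$, $x$ and $t$ for $D_i$, $W_i$, $\Delta_i$, $x_{j_i}$ and $t_{j_i}$.

Given $\theta$ and \(j_1, \ldots, j_{i - 1}\), the blocks are independent, so their mutual informations with \((W_1, \ldots, W_{i - 1})\) sum to at most \(p\,(m + B L)\).  The index $j_i$ is uniform among at least \(J - p\) values and, given $\theta$, the block $x$ is independent of the indices.  We conclude that
\begin{equation} \label{eq:sample}
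\E t \leq \frac{T}{J}\,, \qquad \Delta \leq 3 L\,, \qquad I (x ; D \mid \theta) \leq \frac{p\,(m + B L)}{J - p} = O (L)\,.
\end{equation}

\medskip
For the second step, we arrange the known pages in an array.  Let their addresses be \(0 \leq a_1 < \cdots < a_e\), where \(e \leq (p - 1)\,L\), and let \(a_0 = - 1\) and \(a_{e + 1} = \infty\).  For \(0 \leq u \leq e\), entry $u$ holds $a_u$, $a_{u + 1}$ and, if \(u > 0\), the contents of page $a_u$.  We add empty entries to make \(p L\) in all.  For large $n$, both \(p L\) and the number of pages are at most $n$, so an entry can be written in \(4 B\) bits.  A read at address $a$ \emph{touches} the unique entry $u$ with \(a_u \leq a < a_{u + 1}\).  That entry says whether the page is known and, if so, what it contains.

For each set $A$ of at most $L$ entry numbers, divide the outcomes of \((\theta, D)\) into \emph{classes} according to the contents of the entries in $A$, and apply Lemma~\ref{lem:pieces} to each class.  Let \(F_A = F_A (\theta, D)\) be the set of keys associated with the piece containing \((\theta, D)\).  There are at most \((p L + 1)^L \leq 2^{2 B L}\) sets $A$, each with at most $2^{4 B L}$ classes.  Since $q$ tends to infinity, part (b) of the lemma gives
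\begin{equation} \label{eq:small}
\Pr \bigl[\,|F_A| > B L \mbox{ for some } A\,\bigr] \leq 2^{6 B L} q^{- B L / 2} = o (1)\,.
\end{equation}

Given $\theta$, $D$ and a trace, real or fake, let $A^*$ be the set of entries touched and let \(F = F_{A^*}\).  Suppose the output is a whole block with correct headers and valid digits, though not necessarily one consistent with $\theta$.  Then let $Z$ be the number of distinct keys outside $F$ among its lookups; let \(\phi = q^{Z / 2}\) if all lookups with those keys agree with $\theta$, and \(\phi = 0\) if not.  For any other output, let \(Z = 0\) and \(\phi = 1\).  For the real trace we always have \(\phi = q^{Z / 2}\).

For a fake trace we claim \(\E \phi \leq 1\).  Fix the starting configuration and the filler, so that the run is a function of $D$.  Suppose the run for one outcome \((\theta, D)\) touches exactly the entries in $A$.  By induction on its steps, every outcome in the same class for $A$ has the same run and touches the same entries.  Hence, if we assign to each outcome its piece for its own set $A^*$, these pieces partition all the outcomes.  On each of them the output, $F$ and $Z$ are constant, so by part (a) of the lemma the conditional expectation of $\phi$ is at most 1.  This proves the claim.  Returning to the real trace, (\ref{eq:change}) and~(\ref{eq:sample}) now give
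\begin{equation} \label{eq:Z}
\E Z \leq 2 \Delta / \log q = o (L)\,.
\end{equation}

\medskip
For the third step, say a stem is \emph{heavy} for a set $F'$ of keys if more than \(B r\) keys in $F'$ have that stem.  For a block $x'$, let \(Y (x', F')\) be the number of its lookups whose keys are in $F'$ and whose stems are not heavy.  Let \(\lambda = 2^\alpha / (B r)\); by~(\ref{eq:alpha}), $\lambda$ tends to infinity and \(\log \lambda = (1 - o (1)) (\alpha - \log B)\).  Fix $\theta$ and $F'$ and generate a fresh block $x'$.  Whatever precedes a cell, its free digits are uniform among $2^\alpha$ choices, so its lookup is counted with conditional probability at most \(1 / \lambda\).  It follows that \(\E \lambda^{Y (x', F')} \leq 2^L\).  Now let
\[\psi (\theta, D, x') = \sum_{|A| \leq L} p^{- |A|}\,\lambda^{Y (x', F_A)}\,.\]
If $x'$ is independent of $D$ given $\theta$, then \(\E \psi \leq 2^L (1 + 1 / p)^{p L} \leq 6^L\).  The relative entropy of \((\theta, D, x)\) with respect to \((\theta, D, x')\) is \(I (x ; D \mid \theta)\), so~(\ref{eq:change}) and~(\ref{eq:sample}) give \(\E \log \psi (\theta, D, x) \leq O (L)\).  Keeping only the term of $\psi$ for the set $A^*$ touched by $W$, which has at most $t$ elements, we obtain
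\begin{equation} \label{eq:Yupper}
\E Y (x, F) \cdot \log \lambda \leq \E t \cdot \log p + O (L)\,.
\end{equation}

To bound \(Y (x, F)\) from below, suppose \(t \leq L\) and \(|F| \leq B L\).  Then the run outputs $x$ and at most \(L / r\) stems are heavy for $F$.  The lookups of $x$ that are not repeats have distinct stems and distinct keys, so at most \(L / r\) of them have heavy stems and at most $Z$ have keys outside $F$.  All the others are counted by \(Y (x, F)\).  Using the bound on repeats, (\ref{eq:small}), (\ref{eq:Z}) and \(L \Pr [t > L] \leq \E t\), we get
\[\E Y (x, F) \geq (1 - o (1))\,L - \E t\,.\]
With~(\ref{eq:Yupper}) this yields \(\E t \cdot \log (p \lambda) \geq (1 - o (1))\,L \log \lambda\).  By~(\ref{eq:L}),
\[\log (p \lambda) \leq \log \rho + 2 \alpha + O (\log k) = \log \rho + O (\alpha)\,.\]
Since \(T \geq J\,\E t\), it follows from~(\ref{eq:rates}) that
\begin{equation} \label{eq:final}
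T \geq (1 - 2 \delta - o (1)) \left( 1 - \frac{\log B}{\alpha} \right) \frac{h n}{\log \rho + O (\alpha)}\,.
\end{equation}

Finally, we choose $v$, noting that \(\log q = \log \log n \pm O (1) = O (\log B)\).  In general, take \(\delta = 1 / 4\) and \(v = 4 + \lceil (1 + \epsilon / 4) \log B / \log q \rceil\).  Then~(\ref{eq:alpha}) holds for large $n$ and \((1 + \epsilon / 4) \log B \leq \alpha = O (\log B)\), so~(\ref{eq:final}) gives \(T = \Omega (n / \log (\rho B))\).  If \(\log B = o (\log \rho)\), then take any $\delta$ and \(v = \lceil 1 / \delta \rceil \lceil \log B / \log q \rceil\).  Now \((\log B) / \delta \leq \alpha = o (\log \rho)\), so~(\ref{eq:alpha}) holds again and~(\ref{eq:final}) gives \(T \geq (1 - 3 \delta - o (1))\,h n / \log \rho\).  As $\delta$ can be arbitrarily small, \(T \geq (1 - o (1))\,h n / \log \rho\). \qed
\end{proof}

\end{document}
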